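# Exact Conditioning Thresholds for Minimax Prediction and Data Compression in Subfamilies of the Affine Family

Claude

*Autonomous unpublished manuscript*

***Abstract*—Location and scale families have finite minimax Kullback–Leibler risk only after conditioning on enough initial observations. We ask how many are needed when the parameter is confined to a subset of the affine group, so that no invariance remains. For every semialgebraic subset, and more generally every o-minimal one, we find the exact number. It is the largest number required by a triangular group that arises as a limit of the subset, and it does not depend on the noise density. For arbitrary subsets of a location and scale family, the minimax risk after one observation is the logarithm of a Carleson packing constant, up to a bounded error. For arbitrary subsets of the planar affine family, a Besicovitch construction shows that the number needed can depend on the noise.**

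***Index Terms*—Amenability, Carleson packing condition, Kullback–Leibler divergence, minimax risk, o-minimal structure, predictive density estimation, restricted parameter space, universal coding.**

## I. Introduction

Let $G$ be the group of invertible affine maps of $\mathbb R^d$, and let $\Theta\subset G$ be nonempty. We observe $Y=(\theta Z_1,\dots,\theta Z_m)$ and assign a density $q(\tilde y|y)$ to $\tilde Y=(\theta\tilde Z_1,\dots,\theta\tilde Z_n)$, where $\theta\in\Theta$ is unknown. The noise vectors are independent with a known density $f$. We assume only that $\log f(Z_1)$ and $\log(1+\|Z_1\|)$ are integrable. The minimax risk is

$$R_{m,n}(\Theta)=\inf_q\sup_{\theta\in\Theta}\mathbb E_\theta\log\frac{p(\tilde Y|\theta)}{q(\tilde Y|Y)}.\tag{1}$$

Allowing subprobability densities $q$ does not change this value. Taking marginals and products gives $R_{m,1}\le R_{m,n}\le nR_{m,1}$, so finiteness does not depend on $n$. We study the *conditioning threshold*

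$$m^*(\Theta)=\min\{m\ge0:R_{m,1}(\Theta)<\infty\}.$$

Liang and Barron [16] found exact minimax procedures for location, scale, and combined location and scale families. Their Proposition 4 identifies the thresholds of these families as one, one, and two. In each case, too small a sample leaves a noncompact group of transformations undetected. A restricted family usually has no such symmetry, yet its risk may still be infinite. We ask whether a group is nevertheless always responsible.

### A. Density Estimation

We show that it is, for all *tame* parameter sets. These include every set described by finitely many polynomial or exponential equations and inequalities. Viewed from a sequence of its own points, $\Theta$ may converge to a set containing a group. The threshold of $\Theta$ is the largest threshold of such a limit group, and the threshold of a group is given by a rank computation (Theorem 1). One predictive density, constructed without knowledge of $f$, has bounded risk at the threshold.

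Without tameness there are other obstructions. For location and scale families we determine them completely: one observation suffices if and only if $\Theta$ satisfies Carleson's packing condition (Theorem 2). For example, when the scale is unknown and the location lies in a set $E$, one observation suffices exactly when $E$ is porous.

The closest statistical work is that of Marchand and Strawderman [17] and, for predictive densities, Kubokawa *et al.* [15]. They show that a restriction leaves the minimax value unchanged when transforms of the restricted set exhaust the parameter space. Our lower bound follows their idea, using limits that may be much smaller than the whole group. Our main result is the converse.

Sample thresholds have also been studied for the existence of maximum-likelihood estimates in particular Gaussian models [5], [7], [10]. That threshold is a different one. For $N(\mu,\sigma^2)$ with $\sigma\ge1$, the estimate exists after one observation, whereas $m^*=2$.

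### B. Data Compression and Description Length

The value (1) is also the minimax redundancy of a code for $\tilde Y$ given $Y$. Without conditioning, Haussler [14] showed that finite redundancy requires tightness of the family. For regular $k$-parameter families on compact sets, the redundancy is $(k/2)\log n+O(1)$ [4]. Removal of the compactness assumption has been studied for exponential families [11].

We obtain a dichotomy for all tame normal families, including curved, singular, and unbounded ones. Below the threshold, the redundancy is infinite for a single future observation. From the threshold on, it is $(k/2)\log n+O(1)$.

### C. Groups at Infinity

Peterzil and Steinhorn [19] attached a subgroup to each unbounded tame curve in a group. Peterzil and Starchenko [18, Theorem 3.10] extended this to definable types of any dimension and identified the Lie algebra with a limit of tangent spaces. Our Lemma 2 is a finite covering statement of the same kind, which we prove directly.

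Section II defines limit groups and proves the lower bound. Section III constructs the matching procedure. Section IV treats arbitrary location and scale families, and Section V gives the example in which the noise matters. Section VI concludes, and two auxiliary estimates appear in the Appendices.

## II. Limit Groups and Infinite Risk

We represent $G$ by $(d+1)\times(d+1)$ matrices and write $|g|$ for the absolute determinant. Elements $A$ of its Lie algebra are affine vector fields on $\mathbb R^d$. For $z=(z_1,\dots,z_m)$, both $gz$ and $Az$ are taken coordinatewise.

Let $T\subset G$ consist of the maps whose linear part is upper triangular with positive diagonal. It is solvable, and its exponential map is a homeomorphism. A *triangular group* is a conjugate in $G$ of a closed connected subgroup of $T$.

*Definition 1:* A triangular group $H$ is a *limit group* of $\Theta$ if there is a sequence $g_j\in G$ such that every $h\in H$ equals $\lim_j g_j^{-1}\theta_j$ for some $\theta_j\in\Theta$.

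Taking $h$ to be the identity shows that the $g_j$ may be chosen in $\Theta$. In particular, a closed subgroup that contains $\Theta$ contains all its limit groups.

*Definition 2:* For a linear space $\mathfrak a$ of affine vector fields, $b(\mathfrak a)$ is the least $m$ such that $A\mapsto Az$ is injective on $\mathfrak a$ for some $z\in(\mathbb R^d)^m$. For a group $H$ with Lie algebra $\mathfrak h$, put $b(H)=b(\mathfrak h)$.

The number $b$ is monotone under inclusion, invariant under conjugation, and at most $d+1$. Also $b(\mathfrak a)\le\dim\mathfrak a$, since each new point can be chosen to reduce a nonzero kernel.

We first show that a procedure with bounded risk can locate the parameter.

*Lemma 1:* If $R_{m,1}(\Theta)<\infty$, there are a compact $K_0\subset G$, a constant $c$, and a probability kernel $\pi(\cdot|y)$ on $G$ such that

$$\mathbb E_\theta\log\frac1{\pi(\theta K_0|Y)}\le c\qquad\text{for all }\theta\in\Theta.\tag{2}$$

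*Proof:* Take $n=d+1$ and a probability density $q$ with risk at most $r$. Let $\hat g(\tilde y)$ be the affine map carrying the vertices of a fixed simplex to $\tilde y$. It belongs to $G$ almost everywhere, and $\hat g(\theta\tilde z)=\theta\hat g(\tilde z)$. Let $\pi(\cdot|y)$ be its law under $q(\cdot|y)$, and choose $K_0$ with $P\{\hat g(\tilde Z)\in K_0\}\ge1/2$. By data processing, the loss given $y$ is at least $\frac12\log(1/\pi(\theta K_0|y))-\log2$. Hence $c=2(r+\log 2)$ works. ∎

If $\Theta$ is not relatively compact, it contains infinitely many points with disjoint sets $\theta K_0$. Lemma 1 then gives $m^*(\Theta)\ge1$.

*Proposition 1:* For any $\Theta$ and any limit group $H$ of $\Theta$, we have $m^*(\Theta)\ge b(H)$.

*Proof:* Suppose that $m<b(H)$ and that (2) holds. Let $K_1$ be a compact neighborhood of $K_0$, and put $\pi_j(B|y)=\pi(g_jB|g_jy)$.

Fix $h\in H$ and $u_j=g_j^{-1}\theta_j\to h$. Jensen's inequality and (2) give $\mathbb E\,\pi_j(u_jK_0|u_jZ)\ge e^{-c}$. Eventually $u_jK_0\subset hK_1$, and the law of $u_jZ$ tends to that of $hZ$ in total variation. Therefore

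$$\liminf_j\mathbb E\,\pi_j(hK_1|hZ)\ge e^{-c}\qquad(h\in H).\tag{3}$$

The exponential map is proper on $\mathfrak h$. Choose $s$ so that $\exp A\notin K_1K_1^{-1}$ for all $A\in\mathfrak h$ with $\|A\|\ge s$. Fix an integer $N$, and let

$$K_2=\{\exp A:A\in\mathfrak h,\ \|A\|\le Ns\}.$$

Let $\nu$ be right Haar measure on $H$. Since $H$ is solvable, it is amenable. By [8], there is therefore a compact $F\subset H$ with $\nu(F)>0$ and $\nu(FK_2)\le2\nu(F)$.

Fix any $z\in(\mathbb R^d)^m$. As $m<b(H)$, some $A\in\mathfrak h$ of norm one satisfies $Az=0$. The elements $a_i=\exp(isA)$, $1\le i\le N$, fix $z$, and the sets $a_iK_1$ are disjoint. Right invariance and $a_i^{-1}\in K_2$ give

$$\int_F\pi_j(hK_1|hz)\,\nu(dh)\le\int_{FK_2}\pi_j(ha_iK_1|hz)\,\nu(dh).$$

Summing over $i$ shows that the left side is at most $2\nu(F)/N$. Now average over $z$ and apply Fatou's lemma to (3). We obtain $e^{-c}\le2/N$ for every $N$, which is impossible. ∎

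## III. Exact Thresholds for Tame Families

Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame*. The reader may take tame to mean semialgebraic. Exponentials are also permitted, by [22]. We use the following standard facts [6].

- Tameness is preserved by Boolean operations, images, and closure. The tangent spaces of a tame manifold form a tame family, and tame selections exist.
- A tame set is a finite union of tame $C^2$ manifolds. A tame subset of such a manifold with empty relative interior has smaller dimension.
- Tame maps do not increase dimension, and $\partial M=\overline M\setminus M$ has smaller dimension than $M$.
- In a tame family of sets, the number of connected components is bounded.

Closing $\Theta$ changes neither its dimension nor its limit groups, so for upper bounds we assume it closed. Each $g\in G$ factors uniquely as $g=tO$ with $t\in T$ and $O$ orthogonal. The factors $t$ of elements of $\Theta$ form a closed tame set $S\subset T$. Choose a tame map $\kappa$ from $S$ to the orthogonal group with $t\kappa(t)\in\Theta$.

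Give $T$ the left-invariant Riemannian metric $\|g^{-1}dg\|$, using the Frobenius norm. Its closed balls $B(g,r)$ are compact. For a tame $C^2$ manifold $M\subset S$, let $\mathfrak a_g$ be its tangent space at $g$ multiplied on the left by $g^{-1}$. Let $\Pi_g$ be the orthogonal projection onto $\mathfrak a_g$. We measure distance between subspaces by the operator norm of the difference of their projections.

*Definition 3:* The manifold $M$ is an *$\epsilon$-sheet* if $\Pi_g$ and $\kappa(g)$ each vary by at most $\epsilon$ on $M$. Its *core* is $\{g\in M:\operatorname{dist}(g,\partial M)\ge1\}$, the distance to the empty set being infinite. A $\frac14$-sheet is *$m$-regular* if its spaces $\mathfrak a_g$ lie in a compact set of subspaces with $b\le m$.

*Lemma 2:* Suppose that every limit group of the tame set $\Theta$ has $b\le m$, or that $\dim\Theta\le m$. Then $S$ lies within bounded distance of the union of the cores of finitely many $m$-regular sheets.

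*Proof:* We prove the conclusion for every closed tame $S'\subset S$, by induction on $k=\dim S'$. For $k=0$, use the points of $S'$ as sheets.

Let $k\ge1$, and let $\mathcal B$ be the set of $k$-dimensional subspaces of the Lie algebra of $T$ with $b>m$. It is compact, because injectivity is an open condition. It is empty if $k\le m$.

Fix $\epsilon\le1/4$ and decompose $S'$ into $C^2$ manifolds. Partition the possible values of $(\Pi_g,\kappa(g))$ into finitely many semialgebraic sets of diameter at most $\epsilon$. In each $k$-dimensional manifold, take the relative interiors of their preimages. This expresses $S'$ as a finite union of $k$-dimensional $\epsilon$-sheets and a remainder of smaller dimension. Let $S''$ be the closure of the union of the remainder and the boundaries of these sheets. It is a closed tame subset of $S'$ of dimension less than $k$.

Call a sheet *bad* if one of its spaces $\mathfrak a_g$ is within $\epsilon$ of $\mathcal B$. The other sheets are $m$-regular. Suppose that, for some $\epsilon$, all bad sheets lie within bounded distance of $S''$. Then every point of $S'$ lies in the core of an $m$-regular sheet or within bounded distance of $S''$, and induction finishes the proof. This covers the case $\mathcal B=\emptyset$.

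Otherwise, there are $\epsilon_j\to0$, bad $\epsilon_j$-sheets $M_j$, and points $g_j\in M_j$ with $\operatorname{dist}(g_j,\partial M_j)\to\infty$. Pass to a subsequence along which, uniformly on $M_j$, the spaces $\mathfrak a_g$ tend to some $\mathfrak a\in\mathcal B$ and $\kappa(g)$ tends to some $O$. Define

$$\Gamma=\{\lim_j g_j^{-1}x_j:\ x_j\in M_j\}\subset T.$$

This set is closed and contains the identity.

Let $h=\lim g_j^{-1}x_j\in\Gamma$ and $A\in\mathfrak a$. On $M_j$, solve

$$x'(s)=x(s)\,\Pi_{x(s)}A,\qquad x(0)=x_j.$$

The speed is at most $\|A\|$, and $\operatorname{dist}(x_j,\partial M_j)\to\infty$. For large $j$, the solution therefore stays in a compact subset of $M_j$ and exists for $0\le s\le1$. The curve $u=g_j^{-1}x$ satisfies $u'=u(A+o(1))$ uniformly in $s$. Gronwall's inequality gives $u(1)\to h\exp A$, so $h\exp A\in\Gamma$.

It follows that $\Gamma$ contains the closed connected group $H$ generated by $\exp\mathfrak a$. The Lie algebra of $H$ contains $\mathfrak a$, so $b(H)>m$. Finally, $x_j\kappa(x_j)\in\Theta$ and

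$$(g_jO)^{-1}x_j\kappa(x_j)\to O^{-1}hO.$$

Thus $O^{-1}HO$ is a limit group with $b>m$, contrary to the hypothesis. ∎

*Theorem 1:* For every tame $\Theta\subset G$ and every noise density satisfying the assumptions of Section I,

$$m^*(\Theta)=\max\{b(H):H\text{ is a limit group of }\Theta\}.\tag{4}$$

In particular, the threshold does not depend on the noise. Moreover, $m^*(\Theta)\le\dim\Theta$.

*Proof:* By Proposition 1, it suffices to show that the conclusion of Lemma 2 implies $R_{m,n}(\Theta)<\infty$.

Let $M$ be one of the sheets, of dimension $k$. Regularity implies $k\le dm$. For a subspace $\mathfrak a$ with orthonormal basis $A_1,\dots,A_k$, let $P_{\mathfrak a}(z)$ be the Gram determinant of $A_1z,\dots,A_kz\in\mathbb R^{dm}$. This polynomial has degree at most $2k$, and it is nonzero exactly when $b(\mathfrak a)\le m$. The map $g\mapsto g^{-1}y$ sends the tangent vector $gA$ to $-Ag^{-1}y$. Its Jacobian on $M$ is therefore

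$$J(g,y)=P_{\mathfrak a_g}(g^{-1}y)^{1/2}.$$

With $\phi(z)=\min(1,\|z\|^{-dm-1})$, define

$$w(dg|y)=\sum_M\phi(g^{-1}y)\,J(g,y)\,\mathrm{vol}_M(dg).\tag{5}$$

For $k=0$, use $J=1$ and counting measure. Data-dependent Jacobian weights of this type are familiar from generalized fiducial inference [12].

The mass of (5) is bounded uniformly in $y$. Indeed, the Cauchy–Binet formula gives $J\le\sum_IJ_I$. Here $I$ ranges over sets of $k$ coordinates, and $J_I$ is the Jacobian of $g\mapsto(g^{-1}y)_I$. By the area formula,

$$\int_M\phi(g^{-1}y)J_I(g,y)\,\mathrm{vol}_M(dg)\le\int_{\mathbb R^k}\min(1,\|v\|^{-dm-1})\,N(v,y)\,dv,$$

where $N(v,y)$ counts the solutions $g\in M$ of $(g^{-1}y)_I=v$ with $J_I\ne0$. These solutions are isolated points of a set belonging to a tame family, so $N$ is bounded. The integral converges because $k\le dm$.

Consequently there is $c_0>0$ such that, for any measurable family of densities $q_g$,

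$$q(\tilde y|y)=c_0\int q_g(\tilde y)\,w(dg|y)\tag{6}$$

is a subprobability density.

Fix $\theta\in\Theta$. By Lemma 2, its factor in $T$ is within a fixed distance of a point $g_0$ in the core of some sheet $M$. The patch $V=M\cap B(g_0,1/5)$ has finite volume, at least a constant $v_0>0$ (Appendix B). For $g\in V$, the element $u=g^{-1}\theta$ lies in a compact set $K$ that does not depend on $\theta$. Restrict (6) to $V$ and apply Jensen's inequality to normalized volume on $V$. The risk at $\theta$ is then at most

$$\log\frac1{c_0v_0}+\sup_{g\in V}\Big\{D(P_{\tilde Y|\theta}\|q_g)+\mathbb E\log\frac1{\phi(uZ)}+\frac12\mathbb E\log_+\frac1{P_{\mathfrak a_g}(uZ)}\Big\}.$$

The logarithmic moment bounds the term containing $\phi$. For the last term, $\sup_{\|z\|\le1}P_{\mathfrak a}(uz)$ is positive and continuous on the compact set of relevant pairs $(\mathfrak a,u)$. Appendix A therefore bounds that term uniformly as well. We conclude that

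$$R_{m,n}(\Theta)\le C+\sup\{D(P_{\tilde Y|\theta}\|q_g):\theta\in\Theta,\ g\in T,\ g^{-1}\theta\in K\},\tag{7}$$

where $C$ does not depend on $n$ or on the $q_g$.

Take $q_g(\tilde y)=\prod_i|g|^{-1}\psi(g^{-1}\tilde y_i)$, where $\psi$ is the density proportional to $\min(1,\|z\|^{-d-1})$. The divergence in (7) becomes

$$n\,\mathbb E\log\frac{f(Z_1)}{|u|\,\psi(uZ_1)},$$

which is bounded for $u\in K$. ∎

*Corollary 1:* Consider a family of nonsingular normal distributions whose means and covariances form a tame set of dimension $k$. For each fixed $m\ge m^*$,

$$R_{m,n}=\frac k2\log n+O(1).$$

*Proof:* With standard normal noise, the distribution depends only on the factor $t\in S$, and $\dim S=k$. For a compact semialgebraic $K'\subset T$, the sets $g^{-1}S\cap K'$ form a bounded tame family of dimension at most $k$. Such sets have $\delta$-nets of size $O(\delta^{-k})$, uniformly in $g$ [23].

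Let $q_g$ be the uniform mixture of the $n$-sample densities over the translate by $g$ of an $n^{-1/2}$-net. For measurability, first round $g$ to a countable $1$-net of $T$, taking $K'$ large enough to absorb the rounding. On compact parameter sets, the divergence between normal laws is at most a constant times the squared parameter distance. Thus (7) gives the upper bound.

For the lower bound, take a compact patch of the family that is a smooth graph over a cube in $k$ of its mean and covariance coordinates. Let these coordinates $v$ be uniform. Sample moments estimate $v$ with mean squared error $O(1/n)$. The Gaussian maximum entropy bound then gives $I(v;\tilde Y)\ge\frac k2\log n-O(1)$. Since $I(v;Y)<\infty$ and

$$R_{m,n}\ge I(v;\tilde Y|Y)\ge I(v;\tilde Y)-I(v;Y),$$

the result follows. ∎

### A. Examples

- *Group families:* If $\Theta$ is itself a triangular group, then $m^*=b(\Theta)$. This recovers the values in [16]. The full affine family has threshold $d+1$.

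- *Scale constrained by location:* Let $d=1$ and $\theta z=\mu+\sigma z$, where $\mu\ge1$ and $\mu^\alpha\le\sigma\le\mu^\beta$ for fixed $\alpha\le\beta$. Then $m^*=2$ if $\alpha<\min(\beta,1)$, and $m^*=1$ otherwise.

  In the first case, the points $(\mu,\sigma)=(j,j^\gamma)$ with $\alpha<\gamma<\min(\beta,1)$ give the whole location and scale group as a limit. If $\alpha=\beta$, the family has dimension one. If $\alpha\ge1$, every element of $\Theta^{-1}\Theta$ has location at least $-1$, so every limit group is a proper subgroup.

- *Linear covariance models:* Let $L$ be a space of symmetric matrices of dimension $k\ge2$ that contains a positive definite matrix $P$. Let $\Theta$ consist of the invertible linear maps with $\theta\theta^t\in L$. If $v$ spans the kernel of a singular positive semidefinite $\Sigma_0\in L$, then

  $$\dim(Lv)\le m^*\le k-1.\tag{8}$$

  For the lower bound, choose coordinates with $\Sigma_0=\mathrm{diag}(I,0)$ and $v=e_d$, and scale $P$ so that $P_{dd}=1$. Let $W=\{w:(w,0)\in Lv\}$, which has dimension $\dim(Lv)-1$. If $A\in L$ has $Av=(w,0)$ and $g=\mathrm{diag}(I,\epsilon)$, then as $\epsilon\to0$,

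  $$g^{-1}(\Sigma_0+\epsilon A+\epsilon^2sP)g^{-1}\to\begin{pmatrix}I&w\\ w^t&s\end{pmatrix}.$$

  Take $s=\|w\|^2+\sigma^2$ and pass to Cholesky factors. This yields the limit group $z_d\mapsto\sigma z_d+\sum_{i<d}w_iz_i$, with $w\in W$ and $\sigma>0$. It is a regression with unknown variance, and it has $b=\dim W+1$.

  For the upper bound, let $H$ be a limit group. Along a subsequence, $g_j^{-1}L(g_j^{-1})^t$ tends to a $k$-dimensional space containing every $hh^t$. That space contains $A+A^t$ for all $A\in\mathfrak a=\mathfrak h+\mathbb RI$. Elements of $\mathfrak a$ have real eigenvalues, so $A\mapsto A+A^t$ is injective on it and $\dim\mathfrak a\le k$. Unless $\mathfrak a=\mathbb RI$, a suitable first point reduces the kernel dimension by at least two. In either case $b(H)\le k-1$.

  The bounds in (8) agree whenever only multiples of $\Sigma_0$ annihilate $v$. Such a model needs exactly $k-1$ observations, however large $d$ is.

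- *Stationary normal sequences of length $d$ and mean zero:* Here $L$ is the space of symmetric Toeplitz matrices, and $m^*=\lceil d/2\rceil$. Apply (8) with $\Sigma_0=I-\mathbf 1\mathbf 1^t/d$, noting that $L\mathbf 1$ consists of all vectors fixed by reversal. For the upper bound, the even and odd parts of the sequence are independent. In suitable coordinates the family therefore lies in a triangular group with blocks of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$.

## IV. Arbitrary Location and Scale Families

We now drop tameness. Split the coordinates of $\mathbb R^d$ into blocks, and let $\theta$ act on block $l$ by $z^{(l)}\mapsto\mu^{(l)}+\sigma_lz^{(l)}$, with $\sigma_l>0$. A single block gives the multivariate location and univariate scale family of [16]. The full family has threshold two, so the question is which subsets need only one observation.

A *dyadic box* is a product of dyadic cubes, one for each block. Let $Q(\theta)$ be the dyadic box containing $\mu$ whose side in block $l$ lies in $(\sigma_l/2,\sigma_l]$. Put $\mathcal S=\{Q(\theta):\theta\in\Theta\}$ and

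$$\Lambda(\Theta)=\sup_{\mathcal A}\frac{\sum_{Q\in\mathcal A}|Q|}{\big|\bigcup_{Q\in\mathcal A}Q\big|},$$

where $\mathcal A$ ranges over nonempty finite subsets of $\mathcal S$ and bars denote volume. For one block, $\Lambda<\infty$ is Carleson's packing condition. For several blocks, it is the condition of Chang and Fefferman [3].

This condition is equivalent to the existence of disjoint subsets occupying a fixed fraction of each box [13], which suggests a connection with decoding. Logarithmic loss, however, requires control over the whole box and over the tails of the noise.

*Theorem 2:* For each $n\ge1$ there is a constant $C$, depending only on $f$, $n$, and the blocks, such that every nonempty subset $\Theta$ of this family satisfies

$$\log\Lambda(\Theta)-C\le R_{1,n}(\Theta)\le\log\Lambda(\Theta)+C.$$

*Proof:* The constants below do not depend on $\Theta$. Let $\mathcal M$ be the maximal operator over axis-parallel rectangles, which is bounded on $L^2$ [21]. Let $\rho_Q(y)$ be the factor by which $Q$ must be dilated about its center to reach $y$. Then $\rho_{Q(\theta)}(\theta z)\le1+4\|z\|$. We also use the inequality

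$$\mathbb E_P\log F\le D(P\|r)+\log\int Fr,\tag{9}$$

valid for positive $F$ and any density $r$.

*Lower bound.* Fix $\mathcal A$, with union $U$ and total volume $W=\sum_{\mathcal A}|Q|$. Choose one parameter for each $Q\in\mathcal A$ and give it probability $|Q|/W$. Writing $\mathsf H$ for entropy, we have

$$R_{1,1}\ge I(Q;\tilde Y|Y)=\mathsf H(Q)-I(Q;Y)-\mathsf H(Q|Y,\tilde Y).$$

The first term equals $\log W-\mathbb E\log|Q|$.

For the second term, $r=(\mathcal M1_U)^2/(C|U|)$ is a subprobability density, and $\mathcal M1_U(Y)\ge(1+4\|Z\|)^{-d}$. Hence

$$I(Q;Y)\le\mathbb E\log\frac{p(Y|\theta)}{r(Y)}\le\log|U|-\mathbb E\log|Q|+C.$$

The third term is bounded. In block $l$, the binary logarithm of the side of $Q$ differs from $\lfloor\log_2\|Y^{(l)}-\tilde Y^{(l)}\|\rfloor$ by an integer. This integer has bounded mean absolute value, by the logarithmic moment and Appendix A. Given the sides, $Q$ is specified by its integer offset from the box of the same shape containing $Y$. The offset has norm at most $C(1+\|Z\|)$. An integer vector with bounded logarithmic moment has bounded entropy.

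Together these estimates give $R_{1,n}\ge R_{1,1}\ge\log(W/|U|)-C$.

*Upper bound.* Assume $\Lambda<\infty$. Let $r_Q$ be the density proportional to $(1+\rho_Q)^{-2d-2}$. Our assumptions on $f$ give

$$D(P_{Y|\theta}\|r_{Q(\theta)})\le C.\tag{10}$$

For $F\ge0$, summing over the dilates $2^iQ$ gives $\int F\sqrt{r_Q}\le C|Q|^{1/2}\inf_Q\mathcal MF$. The boxes of $\mathcal S$ inside any level set of $\mathcal MF$ have total volume at most $\Lambda$ times the volume of that set. Integrating over levels yields the Carleson embedding

$$\sum_{Q\in\mathcal S}\Big(\int F\sqrt{r_Q}\Big)^2\le B^2\|F\|_2^2,\qquad B^2=C\Lambda.\tag{11}$$

We construct a prior by Rubio de Francia's iteration [20]. For nonnegative $x\in\ell^2(\mathcal S)$, put

$$F_x=\Big(\sum_Qx_Q^2r_Q\Big)^{1/2},\qquad(\mathcal Tx)_Q=\int F_x\sqrt{r_Q}.$$

Since $\|F_x\|_2=\|x\|_2$, inequality (11) gives $\|\mathcal Tx\|_2\le B\|x\|_2$. The map $\mathcal T$ is positively homogeneous, and it is countably subadditive by Minkowski's inequality. Starting from any strictly positive $x^0\in\ell^2$, set

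$$x=\sum_{i\ge0}(2B)^{-i}\mathcal T^ix^0.$$

Then $x$ is strictly positive, $x\in\ell^2$, and $\mathcal Tx\le2Bx$.

The posterior $\pi(Q|y)=x_Q^2r_Q(y)/F_x(y)^2$ therefore satisfies

$$\int\pi(Q|y)^{-1/2}r_Q(y)\,dy=(\mathcal Tx)_Q/x_Q\le2B.$$

By (9) and (10),

$$\mathbb E_\theta\log\frac1{\pi(Q(\theta)|Y)}\le2\log(2B)+C\le\log\Lambda+C'.$$

Use $q(\tilde y|y)=\sum_Q\pi(Q|y)\prod_ir_Q(\tilde y_i)$. Keeping only the term $Q(\theta)$ and applying (10) again bounds its risk by $\log\Lambda+C'+nC$. ∎

### A. Examples

- *Restricted location with unknown scale:* Take one block, $\mu\in E\subset\mathbb R^d$, and $\sigma$ arbitrary. The set $E$ is *porous* if, for some $s$, every dyadic cube has a descendant $s$ generations below it that misses $E$. In that case, the proportion of descendants meeting $E$ falls by a factor $1-2^{-sd}$ every $s$ generations, so $\Lambda\le s2^{sd}$. Otherwise $\Lambda\ge s$ for every $s$.

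  Thus one observation suffices exactly when $E$ is porous. It suffices when the location lies in the middle-thirds Cantor set, but not when the location is known only to be an integer.

- *Restricted scale with unknown location:* Take one block, $\mu$ arbitrary, and $\sigma\in E$. Then $\Lambda$ is the number of intervals $[2^i,2^{i+1})$ that meet $E$. For $E=\{2^{j^2}:j\ge1\}$ the threshold is two, although every limit group consists of translations. Hence (4) can fail without tameness.

- *Interpolating sequences:* For $d=1$, identify $\theta$ with $\mu+i\sigma$, and take a maximal $1$-separated subset of $\Theta$ in the hyperbolic metric. By Carleson's theorem [2], a separated sequence is interpolating for bounded analytic functions exactly when it satisfies the packing condition. So $m^*(\Theta)\le1$ if and only if this subset is an interpolating sequence.

## V. Dependence on the Noise

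In Theorems 1 and 2, finiteness of the risk does not depend on $f$. This fails for general subsets of the affine group. The failure already occurs among the uniform distributions on parallelograms considered in [16].

We use the Besicovitch construction from Fefferman's work [9], in the form given in [21, Ch. X, Sec. 1]. For each $\epsilon>0$ there are, for some $N$, rectangles $V_1,\dots,V_N$ with sides $1$ and $1/N$ whose union has area less than $\epsilon$. Their translates $V_i'$ by two units along their long sides are pairwise disjoint.

*Theorem 3:* For $d=2$ there is a countable $\Theta\subset G$ such that $R_{1,n}(\Theta)=0$ for all $n$ when the noise is uniform on the unit square, while $R_{1,1}(\Theta)=\infty$ when it is standard normal.

*Proof:* Take one configuration for each $\epsilon=1/j$, and translate the configurations so that all the rectangles $V_i'$ are disjoint. Let $\theta_i$ map $[0,1]^2$ onto $V_i'$ and $E=[2,3]\times[0,1]$ onto $V_i$. Let $\Theta$ consist of all these maps. With uniform noise, one observation determines the parameter almost surely, so the risk is zero.

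With normal noise, suppose that (2) holds, and put $\alpha=P\{Z\in E\}>0$. Conditional Jensen's inequality gives

$$\mathbb E[\pi(\theta_iK_0|\theta_iZ)\mid Z\in E]\ge e^{-c/\alpha}.$$

Given $Z\in E$, the observation $\theta_iZ$ is supported on $V_i$ and has density at most $CN$.

The sets $\theta_iK_0$ have bounded overlap. Indeed, if $g$ belongs to several of them, the corresponding sets $g^{-1}V_i'$ are disjoint images of the unit square under elements of $K_0^{-1}$. These images lie in a fixed bounded region and have areas bounded below, so their number is at most a constant $C'$.

Averaging over the $j$th configuration now gives

$$e^{-c/\alpha}\le C\int_{\bigcup_i V_i}\sum_i\pi(\theta_iK_0|y)\,dy\le\frac{CC'}j.$$

This is false for large $j$. ∎

## VI. Discussion and Conclusion

For tame subfamilies of the affine family, the obstruction found in [16] is the only one: infinite minimax risk always comes from a limit group that the initial sample cannot determine. Formula (4) thus gives the exact number of observations that a conditional description length criterion must set aside to have bounded redundancy.

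We have not determined exact minimax values above the threshold, and the constant in (7) depends on the decomposition of the family. For arbitrary subsets of the full affine group, a geometric characterization remains open. By Theorem 3, any such characterization must involve the noise density.

## Appendix A

*Lemma 3:* Let $W\in\mathbb R^k$ consist of finitely many independent noise vectors, and fix $r\ge1$ and $a>0$. Then $\mathbb E\log_+(1/|P(W)|)$ is bounded over all polynomials $P$ of degree at most $r$ with $\sup_{\|w\|\le1}|P(w)|\ge a$.

*Proof:* The Remez inequality of [1] shows that, on any ball $B$, the set where $|P|\le t\sup_B|P|$ occupies a fraction at most $4kt^{1/r}$ of the volume. Hence the average of $|P|^{-1/(2r)}$ over a centered ball of radius at least one is at most $(1+4k)a^{-1/(2r)}$.

The density $\psi$ proportional to $\min(1,\|w\|^{-k-1})$ is a mixture of uniform densities on such balls. Our assumptions give $D(P_W\|\psi)<\infty$. Apply (9) to $F=1+|P|^{-1/(2r)}$ with reference density $\psi$, and use $\log_+(1/|P|)\le2r\log F$. ∎

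## Appendix B

*Lemma 4:* If $g$ lies in the core of a $\frac14$-sheet $M$, then $V=M\cap B(g,1/5)$ has finite volume, bounded below by a positive constant depending only on $d$.

*Proof:* The set $V$ is compact, so its volume is finite. The case of dimension zero is immediate. In dimension $k\ge1$, define $\Phi:V\to\mathfrak a_g$ by $\Phi(x)=\Pi_g(g^{-1}x-I)$.

For $x\in V$, the matrix $u=g^{-1}x$ satisfies $\|u-I\|_{\rm op}\le e^{1/5}-1<1/4$. For $A\in\mathfrak a_x$ we have $d\Phi(xA)=\Pi_g(uA)$, and

$$\|\Pi_g(uA)-A\|\le\|(u-I)A\|+\|(\Pi_g-\Pi_x)A\|\le\|A\|/2.$$

The singular values of $d\Phi$ therefore lie in $[1/2,3/2]$. By compactness, every segment from the origin of length less than $1/10$ lifts to a path in $M$ from $g$ of length less than $1/5$. Thus $\Phi(V)$ contains an open ball of radius $1/10$. The volume of $V$ is at least $(2/3)^k$ times the volume of that ball. ∎
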